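# On the Double-Logarithmic Mesh Dependence of the Block Jacobi-Newton Method for Porous Medium Type Systems on Cartesian Grids

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X$ be a rectangular grid of mesh size $h$ in dimension $d\le3$, and let $(Lu)(x)=\sum_{y\sim x}(u(x)-u(y))$ be its graph Laplacian. For $A=\tau h^{-2}L$, a diagonal mapping $\beta$ and a vector $f\ge0$, we consider the system

$$\beta(u)+Au=f.\tag{1}$$

It describes a backward Euler step of length $\tau$ for $\partial_t\beta(u)=\Delta u$ with Neumann conditions. The model case is the porous medium equation, in which $\beta(u)=u^{1/m}$ with $m>1$.

Since $\beta'(0)=\infty$, Newton's method has difficulty moving a front into a dry region. Even after nonlinear Jacobi preconditioning [2], the front advances by at most one node per iteration. The same effect has recently been analyzed for obstacle problems in [10]. A natural remedy is nonlinear preconditioning by domain decomposition [3, 6]. Brenner [1] deduced from the Monotone Newton Theorem [9] that such methods converge globally for concave $\beta$, without giving a rate. In his one-dimensional experiment the iteration count was almost unaffected by refinement. This was so even for the block Jacobi-Newton method, that is, RASPEN with minimal overlap.

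To our knowledge, no existing estimate explains this observation. The classical mesh independence principle [13] is local and requires a Lipschitz derivative. Park's rates for nonlinear additive Schwarz methods [11] do not depend on the nonlinearity, but, like those of the linear theory [12], they deteriorate algebraically as the overlap shrinks.

We determine the mesh dependence for power-like nonlinearities and Cartesian partitions, cross points included. At fixed tolerance, time step, solution amplitude and subdomain size, the worst-case number of iterations is of exact order $\log\log(1/h)$. We also find how it depends on the subdomain size. Our assumptions are the following.

$(A_1)$ Each $\beta_x:[0,\infty)\to[0,\infty)$ is continuous, concave, increasing, unbounded and $C^1$ on $(0,\infty)$, with $\beta_x(0)=0$.

By comparison with constants, (1) then has a unique solution $u^*\ge0$. We set $M=\|u^*\|_\infty$ and suppose $M>0$.

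$(A_2)$ There are $\theta\in(0,1)$ and $\lambda\ge1$ such that $\lambda^{-1}t^{\theta-1}\le\beta_x'(t)\le\lambda t^{\theta-1}$ for all $x$ and $0<t\le M$.

$(A_3)$ Each coordinate range is divided into intervals of at least $b=H/h$ nodes, where $b\ge1$ is an integer. The blocks are the products of these intervals.

Write $A=P-Q$, where $P$ is the block diagonal part of $A$. By [1, Proposition 3], the block Jacobi-Newton method takes the two-step form

$$\beta(\tilde u_n)+P\tilde u_n=Qu_n+f,\tag{2}$$

$$\beta(\tilde u_n)+\beta'(\tilde u_n)(u_{n+1}-\tilde u_n)+Au_{n+1}=f.\tag{3}$$

Both systems are solved exactly. Where $\tilde u_n(x)=0$ the slope is infinite, and (3) means $u_{n+1}(x)=0$. The iterate $u_1$ is replaced by its positive part. All later iterates are automatically nonnegative.

**Theorem 1 (Upper bound)**

*Assume $d\le3$ and $(A_1)$–$(A_3)$. Let $\ell=(\tau M^{1-\theta})^{1/2}$ and $J=1+\ell/H$. For every $u_0\ge0$ and $0<\varepsilon\le1/2$, we have $\|u^*-u_n\|_\infty\le\varepsilon M$ whenever*

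$$n\ge C\left[J\log\Big(2+\frac{\log(H/h)}{\log(1+J)}\Big)+\log\Big(2+\log\frac Hh\Big)\log\frac1\varepsilon\right].\tag{4}$$

*The constant $C$ depends only on $\theta$ and $\lambda$.*

Here $\ell$ is the diffusion length of one time step. No regularity is required of $f$ or of the free boundary, and the size of the domain does not enter (4).

**Theorem 2 (Lower bound)**

*Let $X=\{1,\dots,N\}$, $h=1/N$, $\tau=1$ and $\beta(u)=u^\theta$. Let $f=h^{-1}\mathbf 1_{\{1\}}$ and $u_0=0$, and use $1/H\ge4$ equal blocks. Then $1\le M\le2$, and $\|u^*-u_n\|_\infty\ge1/4$ for all*

$$n\le\frac{c}{H}\log\Big(2+\frac{\log(H/h)}{\log(1/H)}\Big),\tag{5}$$

*where $c>0$ depends only on $\theta$.*

This is the injection problem of [1], with unit parameters and a dry initial state. It extends to $d=2,3$ by using slabs. Hence, at any fixed tolerance $\varepsilon<1/8$, the bound (4) is attained up to a constant factor throughout the range $h\le H\le1/4$. In particular, exact mesh independence is false.

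The mechanism is easy to describe in one dimension. Suppose that the front has entered a block to a depth $s$. The Newton step raises the interface value to about $s$ times the incoming flux. With this boundary value, the local solve carries the front to a depth of about $s^{(1-\theta)/2}$. Iterating this map from $s=h$ produces the double logarithm. In higher dimensions we must also deal with arbitrarily concentrated residuals, and with edges and vertices. For this we adapt to the iterates two ideas from regularity theory: expansion of positivity [5] and pointwise potential estimates [7].

Section 2 collects the basic inequalities. In Section 3 we estimate how fast a residual propagates across the blocks. Theorems 1 and 2 are proved in Sections 4 and 5.

## 2 Basic inequalities

We call $v\ge0$ a subsolution if $\beta(v)+Av\le f$. The following property is known [1, 2]. We include its proof because of the infinite slopes.

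**Proposition 1** *For $n\ge1$ we have $0\le u_n\le\tilde u_n\le u_{n+1}\le u^*$, and*

$$\mu_n:=f-\beta(\tilde u_n)-A\tilde u_n=Q(\tilde u_n-u_n)\ge0.$$

*Proof* Let $v$ solve (3). Where $v>0$, concavity and $Av_+\le Av$ give $\beta(v_+)+Av_+\le f$. Elsewhere $Av_+\le0\le f$. So $v_+$ is a subsolution and lies below $u^*$. If $u_n$ is a subsolution, comparison in (2) gives $\tilde u_n\ge u_n$, and hence $\mu_n\ge0$. On $\{\tilde u_n>0\}$ the Newton correction solves an M-matrix system with right-hand side $\mu_n$, so it is nonnegative. □

From now on, $c$ and $C$ are positive constants depending only on $\theta$ and $\lambda$, and

$$\alpha=2/(1-\theta)>2.$$

Rescaling the unknown and the equation, we may assume that

$$A=L,\qquad ct^{\theta-1}\le\beta_x'(t)\le\theta t^{\theta-1}\ \text{ on }(0,M],\qquad M^{1/\alpha}\le\ell/h.\tag{6}$$

Here $M$ is the rescaled maximum, while $\ell/h$ keeps its original value. Lengths are measured in grid units.

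Until Section 5 we extend all vectors to $\mathbb Z^d$ by even reflection, merging each boundary block with its mirror images. Then $L$ is the lattice Laplacian, and (2)–(3) remain valid. The blocks are separated by *cuts* $\{y_j=a\}$ with $a\in\mathbb Z+\frac12$, and parallel cuts are at least $b$ apart. Let $\delta_j(y)\in\{1,2,\dots,\infty\}$ be $\frac12$ plus the distance from $y$ to the nearest cut in direction $j$. The residuals $\mu_n$ are supported on $\Gamma=\{\min_j\delta_j=1\}$.

Fix $n\ge1$ and put

$$\mu=\mu_n,\qquad w_k=\tilde u_{n+k}-\tilde u_n,\qquad z_k=u_{n+k+1}-\tilde u_n.$$

Then $0\le w_k\le z_k\le w_{k+1}$. By (6), $\beta(\tilde u_{n+k})-\beta(\tilde u_n)\le w_k^\theta$ and $\beta'(\tilde u_{n+k})\le w_k^{\theta-1}$. Subtracting the equation that defines $\mu$ from (2) and (3), we obtain

$$L(w_k\mathbf 1_\Omega)\ge-w_k^\theta\quad\text{in each block }\Omega,\tag{7}$$

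$$(L+w_k^{\theta-1})z_k\ge\mu\quad\text{where }w_k>0,\tag{8}$$

and also $2d\,w_{k+1}(x)+w_{k+1}(x)^\theta\ge\mu(x)+\sum_{y\sim x}w_k(y)$.

Lower bounds on $w_k$ persist as $k$ grows, so we often omit the index and count only the additional iterations. Let $K(x,r)=\{y\in\mathbb Z^d:|y-x|_\infty\le r\}$. The last inequality shows that, for each fixed $R$,

$$w(y)+\mu(y)\ge g\ge C_R\ \Longrightarrow\ w\ge c_Rg\ \text{ on }K(y,R)\text{ after }C_R\text{ iterations}.\tag{9}$$

We next record some linear estimates. A *box* $U$ is a product of finite integer intervals, whose cardinalities are its sides. It has *size* $r\ge1$ if all its sides lie in $[r,11r]$. Let $\rho_j(y)$ be the distance from $y_j$ to the complement of the $j$th interval, and let $\pi_U=\prod_j(\rho_j/r)$. We write $G_U$ for the inverse of $L$ in $U$ with zero exterior values. For $\nu\ge0$ and dyadic $r\in\{1,2,4,\dots\}$, set

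$$W_r\nu(x)=\sum_{s\le r,\ s\text{ dyadic}}s^{2-d}\,\nu(K(x,s)).$$

**Lemma 1** *Let $U$ be a box of size $r$, and let $\nu\ge0$.*

*(a) $G_U1\le Cr\min_j\rho_j$ and $G_U(y,y')\ge cr^{2-d}\pi_U(y)\pi_U(y')$.*

*(b) Let $S\subset U$ contain a box with sides at least $t$, and put $\phi=G_U\mathbf 1_S/\max G_U1$. Then $c(t/r)^{2d}\pi_U\le\phi\le1$. Suppose that $v,F\ge0$, that $v\ge g$ on $S$, and that $Lv\ge-F$ on $U\cap\{v<g\phi\}$. Then $v\ge g\phi-G_UF$.*

*(c) If $F(y)=\prod_{j\in I}\big((|y_j-a_j|+\frac12)/r\big)^{\theta-1}$ with $a_j\in\mathbb R$ and $|I|\le2$, then $G_UF\le Cr^2$.*

*(d) There is $c_0>0$ such that, if $z\ge0$ on $\mathbb Z^d$ and $(L+r^{-2})z\ge\nu$ on $K(x,2r)$, then*

$$\min_{K(x,r)}z\ge c_0r^{-d}\sum_{K(x,r)}(z+r^2\nu).$$

*For dyadic $r$, we also have $z(x)\ge cW_r\nu(x)$.*

*(e) For dyadic $r$, $G_{K(x,r)}\nu(x)\le CW_r\nu(x)$.*

*Proof* The first bound in (a) follows by comparison with a one-dimensional parabola. The Dirichlet heat kernel $p^U_t$ is a product of one-dimensional kernels. Expand these in sines and use $|\sin k\vartheta|\le k\sin\vartheta$ for $0\le\vartheta\le\pi$. The first mode dominates for $t\ge C_1r^2$, so that

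$$p^U_t(y,y')\ge cr^{-d}\pi_U(y)\pi_U(y')\quad\text{for }C_1r^2\le t\le2C_1r^2,\tag{10}$$

and $p_t^U\le Cr^{-d}e^{-ct/r^2}$ for $t\ge C_1r^2$. For smaller times we use the standard bound $C(1+\sqrt t+|y-y'|)^{-d}$ for the heat kernel of $\mathbb Z^d$ [4, 8]. Integration in $t$ gives (a) and (e).

The bounds on $\phi$ follow from (a). The set $\{v<g\phi-G_UF\}$ avoids $S$, and $v-g\phi+G_UF$ is superharmonic there. By the maximum principle this set is empty, which proves (b).

In (c), the one-dimensional heat flow of each factor is at most $C(t/r^2)^{(\theta-1)/2}$. The product is integrable at $t=0$ because $|I|(1-\theta)<2$. For large times, use $\sum_UF\le Cr^d$.

For (d), take $U=K(x,2r)$. The supersolution $z$ dominates $e^{-t/r^2}p_t^Uz$ for every $t$, as well as $\int_0^\infty e^{-t/r^2}p_t^U\nu\,dt$. So (10) gives the first claim. For the second, apply (10) to the smaller cubes $K(x,2s)$ with dyadic $s$, whose time intervals are disjoint. □

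## 3 Propagation across the blocks

The lemmas below require a ratio $\Lambda=g/r^\alpha$ to exceed a large constant. This threshold is always chosen after the other constants of the proof. We set

$$p=\frac{3d}{1-\theta},\qquad\mathcal L(\Lambda)=\log\Big(2+\frac{\log b}{\log\Lambda}\Big).$$

For large $\Lambda$ we have $\mathcal L(c\Lambda)\le C\mathcal L(\Lambda)$. Note also that if $w_k\ge r^\alpha$ on $K(x,2r)$, then (8) allows us to apply Lemma 1(d) to $z_k$ with $\nu=\mu$.

We first show that one iteration fills in the faces and edges between blocks that already carry a lower bound.

**Lemma 2** *Let $1\le t\le r\le b$ and $g\ge Cr^\alpha(r/t)^p$. Suppose that every block meeting $K(x,3r)$ contains a box in $K(x,5r)$, with sides at least $t$, on which $w_k\ge g$. Then*

$$w_{k+1}(y)\ge cg(t/r)^{3d}\ge r^\alpha$$

*for all $y\in K(x,2r)$, except possibly when $d=3$ and $\max_j\delta_j(y)\le t$.*

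*Proof* Put $s=t/20$, and call a node of $K(x,3r)$ *inner* if all its $\delta_j$ are at least $s$. For a block $\Omega$ as in the statement, the box $U=\Omega\cap K(x,5r)$ has size $r$. By (7) and Lemma 1(b),

$$w_k\ge cg(t/r)^{2d}\pi_U-g^\theta G_U1\quad\text{in }U.\tag{11}$$

By the choice of $p$, this gives $w_k\ge g_1:=cg(t/r)^{3d}$ at the inner nodes, and $g_1/r^\alpha$ is as large as we wish. If $s\le1$, all nodes are inner and we are done.

Otherwise, fix a nonexceptional node $y\in K(x,2r)$ that is not inner. Let $I=\{j:\delta_j(y)\le5s\}$, so that $1\le|I|\le2$. On $K(y,4s)$ we have $\delta_j>s$ for $j\notin I$. For $j\in I$ we have $\delta_j\le9s$ there, and the nearest cut does not change. Put $\Pi=\prod_{j\in I}(\delta_j/s)$.

Let $\Omega$ meet $K(y,2s)$, and now let $U=\Omega\cap K(y,4s)$. Consider

$$\xi=\prod_{j\in I}\chi(\delta_j/s),\qquad\chi(\sigma)=\sigma-\sigma^{1+\theta}/20,$$

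where the $\delta_j$ are continued affinely to the neighbors of $U$. Then $\xi\ge0$ at these neighbors, and $\Pi/4\le\xi\le\Pi$ in $U$. With $\sigma=\min_{j\in I}\delta_j/s\le9$ we have $\Pi\ge c\sigma^2$. Therefore

$$L\xi\ge cs^{-2}\,\Pi\,\sigma^{\theta-2}\ge cs^{-2}\,\Pi^\theta,\qquad\text{and so}\qquad G_U(\Pi^\theta)\le Cs^2\Pi.$$

Let $S$ be the set of inner nodes of $U$. It contains a box with sides at least $s$, and $\mathbf 1_S\le\Pi^\theta$. Hence the function $\phi$ of Lemma 1(b) satisfies $\phi\le C\Pi$ in $U$ and $\phi\ge c\Pi$ in $\Omega\cap K(y,2s)$. Applying that lemma with $F=(g_1\phi)^\theta$, for each such block $\Omega$, yields

$$w_k\ge(cg_1-Cg_1^\theta s^2)\Pi\ge cg_1\Pi\quad\text{on }K(y,2s).$$

Finally, apply Lemma 1(b) to $z_k$ in the whole cube $K(y,2s)$, with $S$ its set of inner nodes. By (8) we may take $F=Cg_1^\theta\Pi^{\theta-1}$. Lemma 1(c) then gives $w_{k+1}(y)\ge z_k(y)\ge cg_1-Cg_1^\theta s^2\ge cg_1$. □

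The next lemma is the source of the double logarithm.

**Lemma 3** *Let $4\le s_0\le r\le b/4$ and $a=\Lambda r^{\alpha-1}$ with $\Lambda\ge C$. Suppose that no $\delta_j(y)$ lies in $(s_0/2,3r]$, that $w\ge c_0as_0$ on $K(y,s_0)$, and that*

$$s^{-d}\sum_{K(y,s)}(w+s^2\mu)\ge as\quad\text{for }s_0\le s\le r.\tag{12}$$

*Then $w\ge c_0ar$ on $K(y,r)$ after $C\mathcal L(\Lambda)$ iterations.*

*Proof* Suppose that $w\ge c_0as$ on $K(y,s)$, where $s_0\le s<r$. Define $s'\in[s,r]$ by

$$(s'/r)^{\alpha+p}=\min\{1,\Lambda^{1/2}(s/r)^{1+p}\}.$$

Every block meeting $K(y,3r)$ contains a box in $K(y,s)$ with sides at least $s/2$. Moreover, $as\ge\Lambda^{1/2}(s')^\alpha(s'/s)^p$. Hence Lemma 2 applies with radius $s'$ and $t=s/2$. Its exceptional nodes lie in $K(y,s)$, where we already have a bound. So one iteration gives $w\ge(s')^\alpha$ on $K(y,2s')$. By Lemma 1(d) and (12), a second iteration gives $w\ge c_0as'$ on $K(y,s')$.

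In these two iterations, $D=\log(r/s)$ is replaced by $\big(\frac{1+p}{\alpha+p}D-c\log\Lambda\big)_+$. Initially $D\le\log b$, so $D$ vanishes after $C\mathcal L(\Lambda)$ repetitions. □

**Lemma 4 (Expansion of positivity)**

*Let $r\ge1$, and suppose that $w\ge g=\Lambda r^\alpha$ on $K(x,r)$ with $\Lambda\ge C$. Then $w\ge cg$ on $K(x,2r)$ after $C\mathcal L(\Lambda)$ iterations if $r\le b$, and after $C(r/b)\,\mathcal L(\Lambda(r/b)^{\alpha-2})$ iterations if $r>b$.*

Repeating the lemma with shifted centers, we may replace $2r$ by any fixed multiple of $r$, at the cost of changing the constants.

*Proof* For bounded $r$ the claim follows from (9), so we assume that $r$ is large. We begin with $r\le b$. By shifting centers, it suffices to reach $K(x,3r/2)$.

*Crossing a face.* Let $\Omega$ and $\Omega'$ be blocks that meet $K(x,3r)$ and share a face, say in direction 1. Suppose that $w\ge cg$ on a box in $\Omega\cap K(x,5r)$ with sides at least $r/16$. Choose $y\in\Omega\cap K(x,4r)$ adjacent to $\Omega'$, with $\delta_j(y)\ge r/2$ for $j\ne1$. By (11) and Lemma 1(a),

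$$w\ge cg\,\delta_1/r-Cg^\theta r\,\delta_1\ge cg\,\delta_1/r\quad\text{on }\Omega\cap K(y,r/8).$$

Thus (12) holds for $4\le s\le r/8$ with $a=cg/r$. By (9), after a bounded number of iterations and a decrease of $a$ by a constant factor, Lemma 3 applies with $s_0=4$ and radius $r/8$. It gives $w\ge cg$ on $K(y,r/8)$. This cube contains a box in $\Omega'$ with sides at least $r/16$.

Only boundedly many blocks meet $K(x,3r)$. Starting from the block of $x$, we reach all of them in $C\mathcal L(\Lambda)$ iterations. Lemma 2 with $t=r/100$ then gives $w\ge g_0=cg$ at the nonexceptional nodes of $K(x,2r)$. For $d\le2$ there are no other nodes.

*Filling a vertex.* Let $d=3$. An exceptional node of $K(x,3r/2)$ lies in $K(v,r/100)$ for some node $v$ with all $\delta_j(v)=1$. Let $U=K(v,r/4)$. We have $w\ge g_0$ at the exterior neighbors of $U$, and the statement

$$w\ge g_0/2\quad\text{on }U\setminus K(v,s)\tag{13}$$

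holds for $s=r/100$.

Assume (13) for some $1\le s\le r/100$. Put $\Lambda_s=g_0/s^\alpha$ and $t=\max\{1,s\Lambda_s^{-1/(2p)}\}$. Lemma 2 with center $v$ and radius $s$ gives $w\ge c\Lambda_s^{1/2}s^\alpha$ on $K(v,s)\setminus K(v,t)$. Hence

$$w^{\theta-1}\le F:=\eta\,\big(r^{-2}+s^{-2}\mathbf 1_{K(v,s)}\big)\quad\text{on }U\setminus K(v,t),$$

where $\eta$ is as small as we wish if $\Lambda$ is large. The Green function $\mathcal G$ of $\mathbb Z^3$ is comparable to $(1+|y|)^{-1}$ [8], so we may assume $G_UF\le1/4$. Choose $C$ such that $Ct\,\mathcal G(\cdot-v)\ge1$ on $K(v,t)$. Then (8) and the maximum principle give

$$z\ge g_0\big(1-G_UF-Ct\,\mathcal G(\cdot-v)\big)\quad\text{in }U.$$

Thus, after two iterations, (13) holds with $s'=Ct$ in place of $s$. As long as $t>1$, we have $\Lambda_{s'}\ge\Lambda_s^{1+1/(2p)}$. Since $c\Lambda\le\Lambda_s\le\Lambda b^\alpha$, we arrive at $t=1$ after $C\mathcal L(\Lambda)$ repetitions. The remaining bounded cube is filled by (9). This settles the case $r\le b$.

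*Crossing many blocks.* Let $r>b$, and translate so that $x=0$. Put $\eta=d/r^2\le1$ and

$$\Phi(y)=e^{-\eta|y|_2^2},\qquad\kappa_0=\tfrac12e^{-4d^2},\qquad\psi_\kappa=g(\Phi-\kappa)_+^2\quad(\kappa_0\le\kappa\le1).$$

The function $\Phi$ is $C/r$-Lipschitz. For $y\notin K(0,r)$,

$$\sum_{y'\sim y}\Phi(y')=2e^{-\eta}\Phi(y)\sum_j\cosh(2\eta y_j)\ge2d\,e^{-\eta}(1+2\eta)\Phi(y)\ge2d\,\Phi(y),$$

and some neighbor satisfies $\Phi(y')\ge(1+1/r)\Phi(y)$. For $\sigma>0$ and real $\sigma'$ we have $(\sigma')_+^2-\sigma^2\ge2\sigma(\sigma'-\sigma)+(\sigma'-\sigma)_+^2$. Consequently,

$$L\psi_\kappa\le-\kappa_0^2\,g\,r^{-2}\quad\text{on }\{\psi_\kappa>0\}\setminus K(0,r).\tag{14}$$

Suppose that $w\ge\psi_\kappa$, which is true for $\kappa=1$. Let $\kappa'=\max\{\kappa_0,\kappa-b/r\}$, and let $\psi_{\kappa'}(y)>0$. If $\Phi(y)\ge\kappa+b/r$, then $w(y)\ge\psi_{\kappa'}(y)/4$. Otherwise $\psi_{\kappa'}(y)\le4g(b/r)^2$, and we follow from $y$ the neighbors along which $\Phi$ increases by at least $\kappa_0/r$. Within distance $Cb$ we find a cube of radius $b$ contained either in $K(0,r)$ or in $\{\Phi\ge\kappa+b/r\}$. On this cube

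$$w\ge g(b/r)^2=\Lambda'b^\alpha,\qquad\Lambda'=\Lambda(r/b)^{\alpha-2}.$$

The case already proved, applied to all such $y$ simultaneously, gives $w\ge c\psi_{\kappa'}$ after $C\mathcal L(\Lambda')$ iterations.

For the next Newton iterate, the finite set $\{z<\psi_{\kappa'}\}$ avoids $K(0,r)$. On this set, (8) and (14) give $Lz\ge-Cg^\theta\ge L\psi_{\kappa'}$, so the set is empty. We have recovered $w\ge\psi_{\kappa'}$ without losing a constant. After $Cr/b$ repetitions we obtain $w\ge\psi_{\kappa_0}$, and $\psi_{\kappa_0}\ge\kappa_0^2g$ on $K(0,2r)$. □

We can now state the main estimate. For $r\ge0$, put

$$T(r)=(1+r/b)\,\mathcal L(2+r/b).$$

Since $\mathcal L(\Lambda)\le\mathcal L(\Lambda')+\log(\log\Lambda'/\log\Lambda)$ for $2\le\Lambda\le\Lambda'$, we have

$$T(s)\le C\Big(\frac{b+s}{b+r}\Big)^{1/2}T(r)\quad\text{for }s\le r.\tag{15}$$

**Proposition 2** *There is $C_*$ such that, if $r$ is dyadic and $W_r\mu(x)\ge C_*r^\alpha$, then $w_k(x)\ge r^\alpha$ for all $k\ge CT(r)$.*

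*Proof* We first show that, for a sufficiently large constant $\Lambda_0$,

$$r^{2-d}\mu(K(x,r))\ge\Lambda_0r^\alpha\ \Longrightarrow\ w\ge r^\alpha\text{ on }K(x,2r)\text{ after }CT(r)\text{ iterations}.\tag{16}$$

Let $\bar r=\min\{r,b\}$. Restrict $\mu$ to $K(x,r)$, and enclose this set in a cube of side $4r$. Bisect repeatedly, keeping a subcube of largest mass, until the side lies in $(\bar r/2,\bar r]$. In this subcube, $\Gamma$ is covered by boundedly many lattice hyperplanes. Keep one of largest mass, and continue bisecting within it down to a single node $y\in K(x,r)$. The result is

$$s^{2-d}\mu(K(y,s))\ge\gamma(s):=c\Lambda_0r^{\alpha-2}s\max\{s,\bar r\}\quad\text{for }1\le s\le r.$$

Set $\Lambda_1=\gamma(\bar r)/\bar r^\alpha=c\Lambda_0(r/\bar r)^{\alpha-2}$. Then $\mathcal L(\Lambda_1)\le C\mathcal L(2+r/b)$.

Say that the scale $s$ is *reached* once $w\ge c_0\gamma(s)$ on $K(y,s)$. By (9) and Lemma 1(d), the scale 1 is reached in a bounded number of iterations. If $s\le r/2$ is reached, Lemma 4 gives $w\ge(2s)^\alpha$ on $K(y,4s)$, and then Lemma 1(d) shows that $2s$ is reached. Such a doubling costs at most $C(1+s/b)\mathcal L(\Lambda_1)$ iterations. The dyadic doublings with $s\ge b$ therefore cost $CT(r)$ in total.

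Among the dyadic $s<\bar r$, all but boundedly many satisfy $4\le s\le\bar r/8$ and have no $\delta_j(y)$ in $(s/2,6s]$. These scales form boundedly many runs of consecutive doublings. Since $\gamma$ is linear on $[1,\bar r]$, Lemma 3 performs each entire run in $C\mathcal L(\Lambda_1)$ iterations. The remaining doublings are done individually. So $r$ is reached in $CT(r)$ iterations, and a last use of Lemma 4 proves (16).

Now let $s\le r$ be the largest dyadic scale with $s^{2-d}\mu(K(x,s))\ge\Lambda_0s^\alpha$. The scales that violate this inequality contribute at most $2\Lambda_0r^\alpha$ to $W_r\mu(x)$. Hence, if $C_*\ge4\Lambda_0$, such an $s$ exists and $W_s\mu(x)\ge C_*r^\alpha/2$. Apply (16) at scale $s$, followed by the second part of Lemma 1(d). For large $C_*$ we obtain $w(x)\ge cC_*r^\alpha\ge r^\alpha$. By (15), this takes at most $CT(r)$ iterations. □

## 4 Global convergence rate

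The proof of Theorem 1 rests on an alternative. If a node stays nearly dry for $CT(r)$ iterations, then the nearby residual was small, and the error at that node is well below its maximum. At all other nodes, $\beta$ is well approximated by its tangent.

**Proposition 3** *There is $\eta=\eta(\theta,\lambda)\in(0,1)$ such that, if $n\ge1$ and $\|u^*-\tilde u_n\|_\infty\le E$, then $\|u^*-\tilde u_{n+k}\|_\infty\le(1-\eta)E$ for all $k\ge CT(E^{1/\alpha})$.*

*Proof* We may assume $E>0$. Write $e_l=u^*-\tilde u_l$ and $D_l=\beta(u^*)-\beta(\tilde u_l)$. We claim that, for some constant $\eta_1>0$ and some $l$ with $n\le l\le n+CT(E^{1/\alpha})$, every node satisfies

$$\tilde u_l(x)\ge\eta_1E\qquad\text{or}\qquad e_l(x)\le(1-\eta_1)E.\tag{17}$$

Let $v=e_n-c_1\tilde u_n$, where $0<c_1\le1/2$. Where $v>(1-c_1)E$, we have $\tilde u_n<E$, $e_n>E/2$ and $u^*<2E$. There (6) gives $D_n\ge cE^\theta$ and $\beta(\tilde u_n)\le E^\theta$. Fixing $c_1$ small and using $f\ge0$, we find that on this set

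$$Lv=(1+c_1)\mu-D_n+c_1\beta(\tilde u_n)-c_1f\le2\mu-c_1E^\theta.$$

Let $\sigma>0$ be a small constant, and suppose first that $\sigma E\ge1$. Choose a dyadic $r$ with $2^{-\alpha}\sigma E<r^\alpha\le\sigma E$. For small $\sigma$, the function

$$\Psi=E+G_{K(x,r)}(2\mu-c_1E^\theta)$$

is at least $(1-c_1)E$. Since $v\le E$, the maximum principle on $\{v>\Psi\}$ gives $v\le\Psi$. By Lemma 1(a) and (e),

$$e_n(x)\le E+\tilde u_n(x)+CW_r\mu(x)-cE^\theta r^2.$$

Take $l=n+\lceil CT(r)\rceil$. If $\tilde u_l(x)<r^\alpha$, then Proposition 2 forces $W_r\mu(x)<C_*r^\alpha$. Since $E^\theta r^2\ge\sigma^{-\theta}r^\alpha$, a sufficiently small $\sigma$ gives $e_l(x)\le e_n(x)\le E-r^\alpha$. This proves (17) when $\sigma E\ge1$.

If $\sigma E<1$, take $l=n+1$. Equation (2) gives $2d\,e_l+D_l\le2dE$. Where $\tilde u_l<E$, we have $u^*<2/\sigma$, and hence $D_l\ge ce_l$. So (17) holds again.

Now let $e^+=u^*-u_{l+1}\le e_l$ attain its maximum at $x$. If the second alternative in (17) holds at $x$, we are done. Otherwise $u^*(x)\le(1+1/\eta_1)\tilde u_l(x)$. With $V=\beta_x'(\tilde u_l(x))$, (6) then gives $D_l(x)\ge\eta_2Ve_l(x)$ for a constant $\eta_2\in(0,1)$. By (3),

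$$Le^+(x)+Ve^+(x)=Ve_l(x)-D_l(x)\le(1-\eta_2)VE.$$

Since $Le^+(x)\ge0$, we conclude that $e_{l+1}\le e^+\le(1-\eta_2)E$. □

*Proof of Theorem 1* By Proposition 1, $\|u^*-\tilde u_1\|_\infty\le M$. Apply Proposition 3 successively with $E_i=(1-\eta)^iM$. At most $C\log(1/\varepsilon)$ applications are needed. By (15) and (6), those with $E_i^{1/\alpha}\ge b$ cost at most $CT(\ell/h)$ iterations in total, which is the first term of (4). Each of the others costs at most $C\log(2+\log b)$ iterations, which gives the second term. □

## 5 Lower bound

*Proof of Theorem 2* After dividing $u$ by $h^\alpha$, the system becomes $u^\theta+Lu=q\mathbf 1_{\{1\}}$ with $q=N^{\alpha-1}$. Summing over the first $x$ nodes shows that every subsolution satisfies

$$v(x)-v(x+1)\le q.\tag{18}$$

The solution is nonincreasing, and the mean of $(u^*)^\theta$ equals $q/N=(N^\alpha)^\theta$. With (18), this gives $N^\alpha\le\max u^*\le2N^\alpha$, and $u^*\ge N^\alpha/2$ on $[1,N/2]$.

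Let $x_i=ib$ be the last node of block $i$, and let $I=\lfloor1/(2H)\rfloor\ge2$. The error is at least $N^\alpha/4$ as long as $u_n(x_I)\le1$. By induction, $u_n$ vanishes beyond block $n$. For any fixed $C_2$, this proves (5) when $\log N\le C_2\log(1/H)$. We may therefore assume the opposite inequality with $C_2$ large. In particular, $N$ is large and $b\ge\sqrt N$.

Let $\xi_n$ be the least integer $x\ge1$ such that $u_n\le1$ on $[x,N]$. We bound the advance of $\xi_n$ in each of the two steps.

Suppose that $\tilde u_n\le1$ on $[\zeta,N]$, where $\zeta\ge2$. Then (3) gives $(L+\theta)u_{n+1}\le0$ there. Comparison with a multiple of $\cosh(c(N+\frac12-x))$ yields $u_{n+1}(x)\le4N^\alpha e^{-c(x-\zeta)}$. Hence

$$\xi_{n+1}\le\zeta+C\log N.\tag{19}$$

If $\xi_n\le x_i$ with $i\ge1$, the constant 1 is a supersolution of (2) in all blocks to the right of $x_i$. Then (19) gives $\xi_{n+1}\le x_i+\sqrt N$.

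Next suppose that $\xi_n=x_i+s$, with $1\le i<I$ and $1\le s\le b$. By (18), $u_n(x_i)\le1+qs$. Consider

$$\psi(x)=1+\kappa(x_i+R-x)_+^\alpha,\qquad\kappa R^\alpha=qs.$$

For a small constant $\kappa$ we have

$$-L\psi(x)\le C\kappa\max\{1,(x_i+R-x)_+^{\alpha-2}\}\le\psi(x)^\theta.$$

So $\tilde u_n\le\psi$ in block $i+1$, while $\tilde u_n\le1$ in the later blocks. Since $R\ge\sqrt N$, (19) gives

$$\frac{\xi_{n+1}-x_i}{N}\le C_3\Big(\frac{\xi_n-x_i}{N}\Big)^{1/\alpha}$$

with a constant $C_3\ge1$.

Let $n_i$ be the first index with $\xi_{n_i}>x_i$. We have seen that $\xi_{n_i}-x_i\le\sqrt N$. Iterating the last inequality $k=n_{i+1}-n_i$ times, and using $\alpha>2$, we obtain

$$H<C_3^2\,N^{-\alpha^{-k}/2},\qquad\text{that is,}\qquad\alpha^k>\frac{\log N}{2\log(C_3^2/H)}.$$

For large $C_2$ this implies $k\ge c\log(2+\log b/\log(1/H))$. Summing over $1\le i<I$ shows that $n_I$ exceeds the right-hand side of (5). Since $u_n(x_I)\le1$ for $n<n_I$, the theorem follows. □

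## 6 Conclusion

For porous medium type systems on Cartesian grids in up to three dimensions, we have determined the worst-case iteration count of the block Jacobi-Newton method at fixed tolerance, up to a constant factor. Replacing single nodes by subdomains of fixed size reduces this count from order $1/h$ to order $\log\log(1/h)$, without additional overlap, a coarse space or damping. This accounts for the apparent mesh independence reported for this method in [1], and shows that it is not exact.

The bounds count outer iterations with exact inner solves, and their constants depend on the exponent and on $\lambda$. We do not claim that the dependence on $\varepsilon$ in (4) is optimal. Variable diffusion coefficients, irregular interfaces and the sharp dependence on a positive overlap are not treated here.
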